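# The Cost of the Half-Space in an Inertial Bregman–Popov Method for Pseudomonotone Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient extragradient methods replace a projection onto the feasible set by a projection onto a half-space. We ask whether this replacement can destroy convergence. We answer the question for a method of Oyewole, Jolaoso and Aremu, whose corrector averages the last two dual iterates with weights $1-\theta$ and $\theta$.

The space is reflexive and of dimension at least two. The kernel is strongly convex, with gradient uniformly continuous on bounded sets. The problem is solvable and pseudomonotone, with a Lipschitz diagonal subgradient. Starting points may be infeasible.

With two projections, every $\theta\in[0,1)$ is admissible for every kernel: in an explicit range of the step parameter, the iterates converge in norm if the dimension is finite or the problem is strongly pseudomonotone. With the half-space, the supremum of the admissible $\theta$ is at most $1/2$, and it equals $1/2$ if and only if the kernel is quadratic. For kernels $\sum_i\phi(x_i)$ on $\mathbb R^d$ we determine exactly when this supremum is positive. It is zero for $\phi=\cosh$. These failures are cycles on linear programs with two constraints, and they occur for every choice of the step parameters.

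*2020 Mathematics Subject Classification:* 47J25, 65K15, 90C25, 90C33.

*Key words and phrases:* equilibrium problem, Popov's method, subgradient extragradient method, Bregman distance, negative momentum.

## 1. Introduction

Let $E$ be a reflexive real Banach space, let $C\subset E$ be nonempty, closed and convex, and let $g:C\times C\to\mathbb R$ vanish on the diagonal. The equilibrium problem [2] asks for $x^*\in C$ with

$$g(x^*,y)\ge0\quad\text{for all }y\in C.\tag{1.1}$$

Its solution set is denoted by $EP(g,C)$. The choice $g(x,y)=\langle F(x),y-x\rangle$ gives the variational inequality problem for $F:C\to E^*$.

The methods of Korpelevich [8] and Popov [11] project twice onto $C$ in each iteration. Censor, Gibali and Reich [3] observed that the second projection in Korpelevich's method can be taken onto a half-space supplied by the first. Malitsky and Semenov [9] did the same for Popov's method. In a Hilbert space their scheme is as follows.

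**Algorithm 1.1.** For $n\ge1$, compute

$$y_n=\operatorname{proj}_C(x_n-\alpha F(y_{n-1})),\qquad x_{n+1}=\operatorname{proj}_{T_n}(x_n-\alpha F(y_n)),$$

where $T_n=\{z:\langle x_n-\alpha F(y_{n-1})-y_n,z-y_n\rangle\le0\}\supset C$.

The usual convergence proof is the same with $T_n$ as with $C$, so the half-space appears to cost nothing. Bregman methods of this type are studied in [7, 12].

Oyewole, Jolaoso and Aremu [10] combine Algorithm 1.1 with Bregman projections and a self-adaptive step of the kind used in [15]. In the second projection they also replace $x_n$ by the point $w_n$ given by

$$\nabla f(w_n)=(1-\theta)\nabla f(x_n)+\theta\nabla f(x_{n-1}),\qquad 0<\theta<1.\tag{1.2}$$

This is inertia with the opposite sign to that of Alvarez and Attouch [1], and it looks like the cautious choice. Negative momentum is used to stabilize min-max dynamics [5, 13]. It is also the sign that Wang, Themelis, Ou and Wang [14] need in their analysis of dual-space inertia under relative smoothness. The combination in [10] suggests the following question.

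*Is the half-space still free in the presence of (1.2)?*

We show that it is not. Call $\theta$ admissible if some step parameter $\mu>0$ gives convergence for all solvable pseudomonotone problems with a Lipschitz diagonal subgradient, from all starting points, feasible or not. Definition 3.3 states the precise meaning of convergence. Let $\dim E\ge2$, and let $f$ be $\rho$-strongly convex with gradient uniformly continuous on bounded sets. We prove the following.

1. With two projections onto $C$, every $\theta\in[0,1)$ is admissible, and $\mu<(\sqrt2-1)(1-\theta)\rho$ suffices (Theorem 3.6).
2. With the half-space, no $\theta>1/2$ is admissible. For quadratic $f$, every $\theta<1/2$ is admissible. For every other $f$, the admissible values stay below a number smaller than $1/2$ (Theorems 3.7 and 3.11).
3. For $f(x)=\sum_i\phi(x_i)$ on $\mathbb R^d$, the half-space method admits some $\theta>0$ if and only if an explicit constant $M(\phi)$ is finite (Theorem 3.12).

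We know of no earlier example in which a subgradient extragradient method fails for every step parameter while its two-projection counterpart converges. Cycles are a familiar way to disprove convergence of momentum methods; see Goujaud, Taylor and Dieuleveut [6]. Their cycles come from the objective function. Ours occur for a constant operator and come from the half-space.

Section 2 collects facts about Bregman distances, and Section 3 proves the results above. Section 4 treats variational inequalities. Section 5 gives exact examples, one of which shows that [10, Theorem 4.2] does not hold as stated. Section 6 concludes.

## 2. Preliminaries

A *kernel* is a differentiable convex function $f:E\to\mathbb R$ such that $\nabla f$ is uniformly continuous on bounded sets and, for some $\rho>0$,

$$D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge\frac\rho2\|x-y\|^2\qquad(x,y\in E).$$

Then $\nabla f$ is bounded on bounded sets, $\rho$-strongly monotone and bijective, and its inverse $\nabla f^*$ is Lipschitz. We call $f$ *quadratic* if $\nabla f$ is affine. The three-point identity reads

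$$\langle\nabla f(y)-\nabla f(x),z-y\rangle=D(z,x)-D(z,y)-D(y,x).\tag{2.1}$$

For a nonempty closed convex set $S$ and $\xi\in E^*$, let $P_S(\xi)$ be the minimizer of $f-\xi$ over $S$. This is the Bregman projection of $\nabla f^*(\xi)$ onto $S$. For $p\in S$,

$$p=P_S(\xi)\iff\langle\xi-\nabla f(p),z-p\rangle\le0\ \text{ for all }z\in S.\tag{2.2}$$

Let $K(f)\in[1,\infty]$ be the least constant such that

$$D(z,x)\le K(f)\big(D(z,y)+D(y,x)\big)\qquad(x,y,z\in E).\tag{2.3}$$

If $f$ is quadratic, then $D$ is the square of a Hilbertian distance, so $K(f)=2$.

**Lemma 2.1.** *For $\xi,\nu\in E^*$ with $\nu\ne0$, the map $t\mapsto\langle\nu,\nabla f^*(\xi+t\nu)\rangle$ is an increasing homeomorphism of $\mathbb R$.*

*Proof.* It is continuous. It is strictly increasing because $\nabla f^*$ is injective and $\nabla f$ is strongly monotone. For $l\in\mathbb R$, put $S=\{z:\langle\nu,z\rangle=l\}$ and $p=P_S(\xi)$. By (2.2), $\nabla f(p)\in\xi+\mathbb R\nu$, so the value $l$ is attained. $\square$

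**Lemma 2.2.** *If $\dim E\ge2$ and $f$ is not quadratic, there are $a\ne b$ such that $\nabla f^*\big(\frac12\nabla f(a)+\frac12\nabla f(b)\big)$ is not on the line through $a$ and $b$.*

*Proof.* Suppose there are no such points. By repeated bisection, injectivity and continuity, $\nabla f^*$ maps every segment, and hence every line, into a line. By Lemma 2.1 it maps lines onto lines.

The classical argument of affine geometry now applies. A bijection taking lines onto lines preserves coplanarity, hence parallel lines, hence parallelograms. Since $\dim E\ge2$, every midpoint is the intersection of the diagonals of a parallelogram. Thus $\nabla f^*$ preserves midpoints. Being continuous, it is affine, a contradiction. $\square$

We also use the following standard fact.

**Lemma 2.3.** *Suppose $\Psi_n,\delta_n\ge0$, $r_n\ge1$, $\prod r_n<\infty$ and $\Psi_{n+1}\le r_n\Psi_n-\delta_n$ for all large $n$. Then $\{\Psi_n\}$ converges and $\sum\delta_n<\infty$.*

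The bifunction $g$ is *pseudomonotone* if $g(x,y)\ge0$ implies $g(y,x)\le0$. It is *strongly pseudomonotone* if, for some $\gamma>0$, $g(x,y)\ge0$ implies $g(y,x)\le-\gamma\|x-y\|^2$.

## 3. Main Result

Fix a kernel $f$. We consider problems with the following properties.

- **(A1)** $g$ is pseudomonotone.
- **(A2)** $EP(g,C)\neq\emptyset$.
- **(A3)** $h:C\to E^*$ is $L$-Lipschitz for some $L>0$, and $g(x,y)\ge\langle h(x),y-x\rangle$ for all $x,y\in C$.

**Algorithm 3.1.**

*Initialization:* Take $x_0,x_1\in E$, $y_0\in C$, $\alpha_1,\mu>0$ and $\theta\in[0,1)$.

*Iterative step:* For $n\ge1$, writing $u_n=\nabla f(x_n)$ and $h_n=h(y_n)$, compute

$$\begin{aligned}
y_n&=P_C(u_n-\alpha_nh_{n-1}),\\
x_{n+1}&=P_{S_n}\big((1-\theta)u_n+\theta u_{n-1}-\alpha_nh_n\big),\\
\alpha_{n+1}&=\min\Big\{\alpha_n,\ \frac{\mu\|y_n-y_{n-1}\|}{\|h_n-h_{n-1}\|}\Big\},
\end{aligned}\tag{3.1}$$

with $\alpha_{n+1}=\alpha_n$ if $h_n=h_{n-1}$. There are two variants.

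- **(P)** Two projections: $S_n=C$.
- **(H)** Half-space: $S_n=T_n:=\{z:\langle u_n-\alpha_nh_{n-1}-\nabla f(y_n),z-y_n\rangle\le0\}$.

By (2.2), $C\subset T_n$.

**Remark 3.2.** Variant (H) is the recursion of [10, Algorithm 4.1]. That paper starts from points of $C$. We allow $x_0,x_1\in E$, since the later iterates of (H) need not be feasible either. Example 5.1 has a feasible start.

In [10, Algorithm 3.2] the half-space is written with $\nabla f(w_n)$ in place of $u_n$, while $y_n$ is still computed from $x_n$ (see (3.16) there). That set need not contain $C$, and we do not study it. The version in which $y_n$ is also computed from $w_n$ is treated in Remark 3.8.

**Definition 3.3.** A run of Algorithm 3.1 is *convergent* if the following three statements hold.

1. The sequences $\{x_n\}$ and $\{y_n\}$ are bounded, and $\sum\big(\|x_{n+1}-y_n\|^2+\|y_n-x_n\|^2\big)<\infty$.
2. If $\dim E<\infty$ or $g$ is strongly pseudomonotone, both sequences converge in norm to a solution.
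3. If $\nabla f$ is weakly sequentially continuous and each $g(\cdot,z)$ is weakly sequentially upper semicontinuous, both converge weakly to a solution.

The number $\theta$ is *admissible* for a variant if there is $\mu>0$ for which every run, on every problem satisfying (A1)–(A3), is convergent. We denote by $\theta^*(f)$ the supremum of the values admissible for (H).

### Convergence

Put

$$s_n=\|x_{n+1}-y_n\|,\quad t_n=\|y_n-x_n\|,\quad q_n=s_n^2+t_n^2,$$
$$d_n=\|y_n-y_{n-1}\|,\quad e_n=\|h_n-h_{n-1}\|.$$

The steps decrease to a limit $\alpha\ge\min\{\alpha_1,\mu/L\}>0$. Hence $r_n:=\alpha_{n-1}/\alpha_n\ge1$ and $\prod r_n<\infty$. Since $\alpha_{n+1}e_n\le\mu d_n$, every $\bar\mu>\mu$ satisfies

$$\alpha_ne_n\le\alpha_{n-1}e_n\le\bar\mu d_n\quad\text{for all large }n.\tag{3.2}$$

From $d_n\le s_{n-1}+t_n$ and $2s_nt_n\le(\sqrt2-1)s_n^2+(\sqrt2+1)t_n^2$ we obtain the usual estimates for Popov's method:

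$$d_ns_n\le\tfrac{\sqrt2+1}2\,q_n+\tfrac12(s_{n-1}^2-s_n^2),\qquad d_n^2\le2q_n+2(s_{n-1}^2-s_n^2).\tag{3.3}$$

For $x^*\in EP(g,C)$ put

$$\Phi_n=D(x^*,x_n)+\theta D(x^*,x_{n-1}),\qquad m_n=\langle h_n,y_n-x^*\rangle,\qquad\omega_n=\langle h_n,y_n-x_{n+1}\rangle.$$

By (A1) and (A3), $m_n\ge-g(y_n,x^*)\ge0$.

**Lemma 3.4.** *In both variants,*

$$\Phi_{n+1}-\Phi_n+\alpha_nm_n\le\alpha_n\omega_n-(1-\theta)D(x_{n+1},x_n)-\theta D(x_{n+1},x_{n-1}),\tag{3.4}$$

$$\alpha_n\langle h_{n-1},y_n-z\rangle\le D(z,x_n)-D(z,y_n)-D(y_n,x_n)\qquad(z\in T_n),\tag{3.5}$$

$$\alpha_n\omega_n\le D(x_{n+1},x_n)-D(x_{n+1},y_n)-D(y_n,x_n)+\alpha_ne_ns_n.\tag{3.6}$$

*Proof.* Since $x^*\in S_n$, (2.2) gives

$$\alpha_n\langle h_n,x_{n+1}-x^*\rangle\le(1-\theta)\langle u_{n+1}-u_n,x^*-x_{n+1}\rangle+\theta\langle u_{n+1}-u_{n-1},x^*-x_{n+1}\rangle.$$

The left side is $\alpha_n(m_n-\omega_n)$. Applying (2.1) to both terms on the right gives (3.4). By (2.1), inequality (3.5) is the definition of $T_n$. Taking $z=x_{n+1}$ in it gives (3.6). $\square$

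**Lemma 3.5.** *Suppose there are $\beta_0,\beta_1,\beta_2\ge0$ and $\varepsilon>0$ such that, for every $x^*\in EP(g,C)$, the sequence*

$$\Psi_n=\Phi_n+\beta_0\Phi_{n-1}+\beta_1s_{n-1}^2+\beta_2s_{n-2}^2$$

*satisfies $\Psi_{n+1}\le r_n\Psi_n-\varepsilon q_n-\alpha m_n$ for all large $n$. Then the run is convergent.*

*Proof.* By Lemma 2.3, $\{\Psi_n\}$ converges, $\sum q_n<\infty$ and $\sum m_n<\infty$. Since $\Psi_n\ge\frac\rho2\|x_n-x^*\|^2$, statement 1 holds. In particular, $x_n-x_{n-1}$, $u_n-u_{n-1}$ and $u_n-\nabla f(y_n)$ tend to zero in norm, and $e_n\to0$.

By (2.1), $D(x^*,x_n)-D(x^*,x_{n-1})\to0$. Therefore $\Psi_n-(1+\beta_0)(1+\theta)D(x^*,x_n)\to0$, and $\lim D(x^*,x_n)$ exists for every solution $x^*$. For $z\in C$, (A3) and (2.2) give

$$g(y_n,z)\ge\langle h_n,z-y_n\rangle\ge-\Big(e_n+\frac{\|u_n-\nabla f(y_n)\|}{\alpha_n}\Big)\|z-y_n\|\longrightarrow0.\tag{3.7}$$

If $g$ is strongly pseudomonotone, then $\gamma\|y_n-x^*\|^2\le m_n\to0$. If $\dim E<\infty$, take a cluster point $p$ of $\{y_n\}$. By (3.7) and the continuity of $h$, we have $g(p,z)\ge\langle h(p),z-p\rangle\ge0$ for all $z\in C$. So $p$ is a solution, and $\lim D(p,x_n)$ exists. It equals zero along a subsequence, which proves statement 2.

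Under the hypotheses of statement 3, (3.7) shows that all weak cluster points are solutions. If $p,p'$ are two of them, then $D(p,x_n)-D(p',x_n)$ converges, and hence so does $\langle u_n,p-p'\rangle$. Passing to the two subsequences gives $\langle\nabla f(p)-\nabla f(p'),p-p'\rangle=0$, so $p=p'$. $\square$

The next proof uses that $x_n$, $x_{n+1}$ and $x_{n+2}$ all lie in $T_n$. Variant (H) guarantees this only for $x_{n+1}$.

**Theorem 3.6.** *Let $f$ be any kernel and assume (A1)–(A3). If $0\le\theta<1$ and*

$$0<\mu<(\sqrt2-1)(1-\theta)\rho,$$

*then every run of variant (P) is convergent.*

*Proof.* Fix $\bar\mu$ with $\mu<\bar\mu<(\sqrt2-1)(1-\theta)\rho$. Let $n$ be large and put $\ell_n=\|x_{n+1}-y_{n-1}\|$. We have the identity

$$\begin{aligned}\omega_n+\omega_{n-1}={}&\langle h_{n-1},y_n-x_n\rangle+\langle h_{n-2},y_{n-1}-x_{n+1}\rangle\\&+\langle h_n-h_{n-1},y_n-x_{n+1}\rangle+\langle h_{n-1}-h_{n-2},y_{n-1}-x_{n+1}\rangle.\end{aligned}$$

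The first term is nonpositive, by (3.5) with $z=x_n\in C$. For the second, use (3.5) at step $n-1$ with $z=x_{n+1}\in C$. This gives

$$\omega_n+\omega_{n-1}\le\frac{D(x_{n+1},x_{n-1})-\frac\rho2\ell_n^2}{\alpha_{n-1}}+e_ns_n+e_{n-1}\ell_n.\tag{3.8}$$

Divide (3.4) by $\alpha_n$ and add the corresponding inequality for $n-1$. Estimate $(1-\theta)\omega_n$ and $(1-\theta)\omega_{n-1}$ by (3.6), and $\theta(\omega_n+\omega_{n-1})$ by (3.8). The terms $D(x_{n+1},x_n)$ and $D(x_n,x_{n-1})$ cancel. The term $D(x_{n+1},x_{n-1})$ has coefficient $\theta(\alpha_{n-1}^{-1}-\alpha_n^{-1})\le0$, and $D(x_n,x_{n-2})$ also has a nonpositive coefficient. Multiplying by $\alpha_{n-1}$ and using (3.2), we get

$$\begin{aligned}r_n(\Phi_{n+1}-\Phi_n)+\Phi_n-\Phi_{n-1}+\alpha m_n\le{}&-\tfrac{(1-\theta)\rho}2(q_n+q_{n-1})+\bar\mu d_ns_n\\&+(1-\theta)\bar\mu d_{n-1}s_{n-1}+\theta\big(\bar\mu d_{n-1}\ell_n-\tfrac\rho2\ell_n^2\big).\end{aligned}$$

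The left side is at least $\Phi_{n+1}-\Phi_{n-1}-(r_n-1)\Phi_n+\alpha m_n$. The last bracket is at most $\bar\mu^2d_{n-1}^2/(2\rho)$.

Now apply (3.3). The coefficient of $q_n$ becomes $-\varepsilon$, where

$$\varepsilon=\tfrac12\big[(1-\theta)\rho-(\sqrt2+1)\bar\mu\big]>0.$$

The coefficient of $q_{n-1}$ becomes

$$\tfrac12\Big[-(1-\theta)\rho+(1-\theta)(\sqrt2+1)\bar\mu+\theta\,\frac{2\bar\mu^2}\rho\Big].$$

It is nonpositive, because both $(\sqrt2+1)\bar\mu$ and $2\bar\mu^2/\rho$ are less than $(1-\theta)\rho$. Hence Lemma 3.5 applies with $\beta_0=1$, $\beta_1=\bar\mu/2$ and $\beta_2=(1-\theta)\bar\mu/2+\theta\bar\mu^2/\rho$. $\square$

**Theorem 3.7.** *Assume (A1)–(A3), $\theta K(f)<1$ (with $0\cdot\infty=0$), and*

$$0<\mu<(\sqrt2-1)\big(1-\theta K(f)\big)\rho.$$

*Then every run of variant (H) is convergent. In particular, for a quadratic kernel every $\theta\in[0,1/2)$ is admissible.*

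*Proof.* Fix $\bar\mu>\mu$ satisfying the same bound. By (3.4), (3.6), (2.3) and (3.2), for large $n$,

$$\begin{aligned}\Phi_{n+1}-\Phi_n+\alpha m_n&\le\theta D(x_{n+1},x_n)-D(x_{n+1},y_n)-D(y_n,x_n)+\alpha_ne_ns_n\\&\le-\big(1-\theta K(f)\big)\tfrac\rho2\,q_n+\bar\mu d_ns_n.\end{aligned}\tag{3.9}$$

By (3.3), Lemma 3.5 applies with $\beta_0=\beta_2=0$ and $\beta_1=\bar\mu/2$. $\square$

**Remark 3.8.** Suppose that in variant (H) we replace $u_n$ by $(1-\theta)u_n+\theta u_{n-1}$ in the definitions of both $y_n$ and $T_n$. Then (3.4) is unchanged, and the right side of (3.5) becomes

$$(1-\theta)\big[D(z,x_n)-D(y_n,x_n)\big]+\theta\big[D(z,x_{n-1})-D(y_n,x_{n-1})\big]-D(z,y_n).$$

So the final bound in (3.9) holds with $1$ in place of $K(f)$. The proof of Lemma 3.5 still applies, because $u_n-u_{n-1}\to0$. This modification keeps a single projection onto $C$ and is convergent under the hypotheses of Theorem 3.6. The failures below therefore come from building the half-space at one point and using it at another.

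### Cycles

A *configuration* consists of $\theta\in(0,1)$, points $a\ne b$ of $E$, and $c_a,c_b\in E^*$. Write

$$u_a=\nabla f(a),\qquad u_b=\nabla f(b),\qquad U=u_a-u_b,\qquad G=(1-\theta)U,$$
$$\nu_a=G-c_a,\qquad\nu_b=-G-c_b.$$

We require $\nu_a,\nu_b\neq0$. By Lemma 2.1 there are unique real numbers $k_a,k_b$ such that

$$\begin{aligned}y_a&:=\nabla f^*(u_a-c_b-k_a\nu_a)&&\text{satisfies}&\langle\nu_a,y_a-b\rangle&=0,\\y_b&:=\nabla f^*(u_b-c_a-k_b\nu_b)&&\text{satisfies}&\langle\nu_b,y_b-a\rangle&=0.\end{aligned}\tag{3.10}$$

Each of $k_a,k_b$ is the zero of a strictly decreasing function that depends continuously on $(\theta,c_a,c_b)$. Hence $k_a,k_b,y_a,y_b$ depend continuously on these data.

Call the configuration *good* if $\nu_a,\nu_b$ are linearly independent and

$$k_a>0,\qquad k_b>0,\qquad\langle\nu_a,y_b-y_a\rangle<0,\qquad\langle\nu_b,y_a-y_b\rangle<0.\tag{3.11}$$

This is an open condition on $(\theta,c_a,c_b)$. Call $\theta$ *cyclic* for $f$ if it occurs in a good configuration with $c_a=c_b$.

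**Lemma 3.9.** *Given a good configuration, put*

$$H_a=\{z:\langle\nu_a,z-b\rangle\le0\},\qquad H_b=\{z:\langle\nu_b,z-a\rangle\le0\},\qquad C=H_a\cap H_b.$$

*Suppose that $\alpha_1h(y_a)=c_a$, $\alpha_1h(y_b)=c_b$ and $\|c_a-c_b\|\le\mu\|y_a-y_b\|$. Then variant (H), started from $x_0=b$, $x_1=a$, $y_0=y_b$, has*

$$(x_n,y_n)=(a,y_a)\ \text{ for odd }n,\qquad(x_n,y_n)=(b,y_b)\ \text{ for even }n.$$

*In particular, let $\theta$ be cyclic. Then for all $\alpha_1,\mu>0$ there is a solvable linear program with two constraints, and a run of (H) on it, in which $y_n$ alternates between two non-solutions. So $\theta$ is not admissible for (H).*

*Proof.* By (3.10) and (3.11), $y_a\in\partial H_a\cap\operatorname{int}H_b$ and $y_b\in\partial H_b\cap\operatorname{int}H_a$. Suppose that $x_{n-1}=b$, $x_n=a$, $y_{n-1}=y_b$ and $\alpha_n=\alpha_1$.

We have $u_a-c_b-\nabla f(y_a)=k_a\nu_a$ with $k_a>0$. By (2.2), $y_n=y_a$, and then $T_n=H_a$. Next,

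$$(1-\theta)u_a+\theta u_b-c_a-\nabla f(b)=\nu_a$$

and $b\in\partial H_a$, so $x_{n+1}=b$. The assumption on $\|c_a-c_b\|$ gives $\alpha_{n+1}=\alpha_1$. Exchanging $a$ and $b$ completes the induction.

If $c_a=c_b=c$, take $h\equiv c/\alpha_1$ and $g(x,y)=\langle c,y-x\rangle/\alpha_1$. Then (A1) and (A3) hold, and (1.1) is the problem of minimizing $c$ over $C$. Since $2c=-\nu_a-\nu_b$ and $\nu_a,\nu_b$ are independent, the solution set is the nonempty set $\partial H_a\cap\partial H_b$. It contains neither $y_a$ nor $y_b$. $\square$

From now on put $k_0=\dfrac1{2(1-\theta)}$, so that $U=2k_0G$.

**Lemma 3.10.** *A configuration with $c_a=c_b=c\notin\mathbb RU$ is good if $k_a,k_b\in(0,k_0)$ and $\langle c,y_a-y_b\rangle=0$.*

*Proof.* The functionals $G,c$ are independent, and hence so are $\nu_a,\nu_b$. By (3.10),

$$\nabla f(y_a)-\nabla f(y_b)=(2k_0-k_a-k_b)G+(k_a-k_b)c\ne0.$$

Pairing with $y_a-y_b$ and using strong monotonicity gives $\langle G,y_a-y_b\rangle>0$. Both pairings in (3.11) equal $-\langle G,y_a-y_b\rangle$. $\square$

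**Theorem 3.11.** *Let $\dim E\ge2$ and let $f$ be a kernel.*

1. *Every $\theta\in(1/2,1)$ is cyclic.*
2. *If $f$ is not quadratic, there is $\theta_0<1/2$ such that every $\theta\in(\theta_0,1)$ is cyclic.*

*Consequently $\theta^*(f)\le1/2$, with equality if and only if $f$ is quadratic.*

*Proof.* Fix $\theta\in[1/2,1)$, points $a\ne b$, and $\eta\in E^*\setminus\{0\}$ with $\langle\eta,a-b\rangle=0$. Since $\langle U,a-b\rangle>0$, the functionals $\eta$ and $U$ are independent. Consider

$$c_a=c_b=c=R\eta+\tau U,\qquad R>0,\ \tau\in\mathbb R.$$

By (3.10),

$$\nabla f(y_a)=u_b+\theta U+(1-k_a)\nu_a,\qquad\nabla f(y_b)=u_a-\theta U+(1-k_b)\nu_b.\tag{3.12}$$

Pairing the first equation with $y_a-b$ gives

$$\rho\|y_a-b\|^2\le\langle\nabla f(y_a)-u_b,y_a-b\rangle=\theta\langle U,y_a-b\rangle.$$

Thus $\|y_a-b\|\le\|U\|/\rho$, and similarly $\|y_b-a\|\le\|U\|/\rho$, for all $R$ and $\tau$.

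The two equations in (3.10) also give

$$\langle c,y_a-y_b\rangle=\langle G,(y_a-b)+(y_b-a)\rangle-\tau\langle U,a-b\rangle.$$

The first term on the right has absolute value at most $2\|U\|^2/\rho$. By the intermediate value theorem, for each $R$ there is $\tau=\tau(R)$ with

$$\langle c,y_a-y_b\rangle=0,\qquad|\tau(R)|\le\frac{2\|U\|^2}{\rho\langle U,a-b\rangle}.$$

Make this choice and let $R\to\infty$. Then $\|\nu_a\|,\|\nu_b\|\to\infty$, while $\nabla f(y_a)$ and $\nabla f(y_b)$ stay bounded. By (3.12), $k_a,k_b\to1$.

If $\theta>1/2$, then $k_0>1$, so Lemma 3.10 applies for large $R$. This proves assertion 1.

Now let $f$ be non-quadratic and let $\theta=1/2$, so that $k_0=1$. Choose $a,b$ as in Lemma 2.2 and put $p=\nabla f^*\big(\frac12(u_a+u_b)\big)$. Since $p$ is not on the line through $a$ and $b$, we can choose $\eta$ with

$$\langle\eta,p-a\rangle=\langle\eta,p-b\rangle=1.$$

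The number $k_a$ is the zero of the decreasing function

$$k\mapsto\big\langle\nu_a,\nabla f^*\big(\tfrac12(u_a+u_b)+(1-k)\nu_a\big)-b\big\rangle.$$

Its value at $k=1$ is $\langle\nu_a,p-b\rangle=-R+O(1)$. So $k_a<1$ for large $R$, and likewise $k_b<1$. By Lemma 3.10 the configuration is good for large $R$. Fix such an $R$. The configuration remains good for $\theta$ in a neighbourhood of $1/2$. Together with assertion 1, this proves assertion 2.

The last statement follows from Lemma 3.9 and Theorem 3.7. $\square$

We now decide, for separable kernels, whether any positive $\theta$ is admissible. Let $\phi$ be a kernel on $\mathbb R$. For a compact interval $I$, let $|I|$ be its length and let $v(I)$ be the increment of $\phi'$ over $I$. Define

$$M(\phi)=\sup\frac{v(I)|J|+v(J)|I|}{v(I)|I|+v(J)|J|},$$

where the supremum is over adjacent nondegenerate intervals $I,J$. Taking $|I|=|J|$ shows that $M(\phi)\ge1$. Equality holds when $\phi$ is quadratic.

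**Theorem 3.12.** *Let $f(x)=\sum_{i=1}^d\phi(x_i)$ on $\mathbb R^d$, $d\ge2$, and let $M=M(\phi)$. Every $\theta\in\big(\frac1{1+M},1\big)$ is cyclic, and*

$$\frac1{1+M(2M+1)^2}\le\theta^*(f)\le\frac1{1+M}.$$

*In particular, variant (H) admits some $\theta>0$ if and only if $M<\infty$.*

*Proof.* If $M>1$, then $f$ is not quadratic. By Theorem 3.11 it therefore suffices, for the first claim, to treat $\frac1{1+M}<\theta<\frac12$. In this case $k_0<1$. Choose $I=[r,s]$ and $J=[s,t]$ with

$$(1-\theta)\big(v(I)|I|+v(J)|J|\big)<\theta\big(v(I)|J|+v(J)|I|\big).\tag{3.13}$$

Put

$$a=(t,r,s,\dots,s),\qquad b=(r,t,s,\dots,s),\qquad p=(s,\dots,s),$$

and let $c_a=c_b=c=R(1,1,0,\dots,0)$ with $R\in\mathbb R$. Exchanging the first two coordinates preserves $f$ and $c$ and exchanges $a$ with $b$. Hence $k_a=k_b=:k(R)$ and $\langle c,y_a-y_b\rangle=0$. The function $k$ is continuous. For $R=0$, (3.10) is solved by $y_a=b$, so $k(0)=2k_0$.

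Since $k_0\ne1$, there is a value $R=R_0$ for which

$$u_a-c-k_0\nu_a=\tfrac12(u_a+u_b)-(1-k_0)c=\nabla f(p).$$

For this value, $(1-k_0)\nu_a=\nabla f(p)-\theta u_a-(1-\theta)u_b$. Hence

$$(1-k_0)\langle\nu_a,p-b\rangle=(1-\theta)\langle u_b-\nabla f(p),b-p\rangle+\theta\langle u_a-\nabla f(p),b-p\rangle.$$

This is the left side of (3.13) minus its right side, so it is negative. By Lemma 2.1, $k(R_0)<k_0$. Thus some $R\ne0$ has $0<k(R)<k_0$, and Lemma 3.10 shows that $\theta$ is cyclic. The upper bound on $\theta^*(f)$ follows from Lemma 3.9.

For the lower bound, let $M<\infty$. By Theorem 3.7 it suffices to show that $K(f)\le1+M(2M+1)^2$, and by summation it suffices to do so in one variable. The link between doubling conditions and (2.3) is known from the theory of the Monge–Ampère equation [4]; we give the short argument needed here.

If $I,J$ are adjacent and $|J|=2M|I|$, the definition of $M$ gives $v(I)\le2Mv(J)$. Given $x\ne y$, split the interval between them into such $I\ni x$ and $J\ni y$. Then

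$$D(x,y)=\int_{I\cup J}|\phi'(\tau)-\phi'(y)|\,d\tau\ge|I|\,v(J)\ge\frac{|x-y|\,|\phi'(x)-\phi'(y)|}{(2M+1)^2}.\tag{3.14}$$

By (2.1),

$$D(z,x)-D(z,y)-D(y,x)=(\phi'(y)-\phi'(x))(z-y).$$

This is positive only if $y$ lies between $x$ and $z$. In that case the definition of $M$ and (3.14) bound it by $M(2M+1)^2\big(D(z,y)+D(y,x)\big)$. $\square$

## 4. Application

Let $F:C\to E^*$ be Lipschitz and strongly pseudomonotone, and suppose that its variational inequality has a solution. With $g(x,y)=\langle F(x),y-x\rangle$ and $h=F$, Theorems 3.6 and 3.7 give norm convergence in their respective parameter ranges. The next result shows that even strong monotonicity does not remove the cycles of variant (H).

**Theorem 4.1.** *Let $f$ be a kernel on $\mathbb R^d$, let $\theta$ be cyclic for $f$, and let $\alpha_1,\mu>0$. There are an intersection $C$ of two half-spaces and a strongly monotone affine operator $F$ for which variant (H), from suitable $x_0,x_1\in\mathbb R^d$ and $y_0\in C$, generates sequences $\{x_n\}$ and $\{y_n\}$ of period exactly two.*

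*Proof.* Identify $E^*$ with $\mathbb R^d$, and take a good configuration with $c_a=c_b=c$. It remains good for $(c_a,c_b)$ in some closed ball $B$ about $(c,c)$. For small $\epsilon>0$, the continuous map

$$(c_a,c_b)\mapsto(c+\epsilon y_a,\ c+\epsilon y_b)$$

sends $B$ into itself. By Brouwer's theorem it has a fixed point.

For this configuration put $F(x)=(c+\epsilon x)/\alpha_1$. Then $\alpha_1F(y_a)=c_a$ and $\alpha_1F(y_b)=c_b$. Also $c_a-c_b=\epsilon(y_a-y_b)$, so $\|c_a-c_b\|\le\mu\|y_a-y_b\|$ if $\epsilon$ is small enough. Lemma 3.9 now applies. $\square$

## 5. Numerical Examples

All values in this section are exact and can be checked by hand.

**Example 5.1 (an attracting cycle reached from feasible points).** Let $E=\mathbb R^2$, $f=\frac12\|\cdot\|_2^2$, $\theta=3/4$ and $\alpha_1=1$. Put

$$C=\{(s,t):3t\ge|s|\},\qquad h\equiv(0,18),\qquad g(x,y)=\langle h,y-x\rangle.$$

The unique solution is the origin, and the step stays equal to $1$ for every $\mu$. Start from the feasible points $x_0=(-19,11)$ and $x_1=(15,5)$. Then $y_1=(9.6,3.2)$, and the iterates are as follows.

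| $n$ | $x_n$ in (P) | $x_n$ in (H) | $y_n$ in (H) |
|---|---|---|---|
| 2 | $(-6.9,\ 2.3)$ | $(-12,\ -4)$ | $(-4.2,\ 1.4)$ |
| 3 | $(4.47,\ 1.49)$ | $(12,\ -4)$ | $(4.2,\ 1.4)$ |
| 4 | $(0,\ 0)$ | $(-12,\ -4)$ | $(-4.2,\ 1.4)$ |
| 5 | $(0,\ 0)$ | $(12,\ -4)$ | $(4.2,\ 1.4)$ |

Variant (P) stays at the solution, while (H) repeats forever.

Near the cycle, $T_n$ alternates between the two constraints of $C$. The iterates then have the form $x_n=\xi_n\big((-1)^{n+1}3,-1\big)$, where

$$\xi_{n+1}=-\tfrac15\xi_n+\tfrac34\xi_{n-1}+\tfrac95.$$

The characteristic roots $(-1\pm\sqrt{76})/10$ lie in $(-1,1)$. So the cycle attracts all starting pairs in a neighbourhood of $(x_0,x_1)$.

**Example 5.2 (the factor $1-\theta$ is needed).** Let $E=C=\mathbb R$, $f(x)=x^2/2$ and $F(x)=x$. The two variants coincide here. If

$$\mu\ge\alpha_1=\frac{2(1-\theta)}{3-2\theta},$$

then $x_n=(-1)^n$, $y_n=(3-2\theta)(-1)^n$ is a run with constant step. So the bound on $\mu$ in Theorem 3.6 is optimal, as a bound valid for all kernels, up to a constant factor.

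For $\theta=3/4$ and $\alpha_1=\mu=1/3<\sqrt2-1$, all the hypotheses of [10, Theorem 4.2] hold, but the iterates do not converge.

**Example 5.3 (three kernels on $\mathbb R^d$, $d\ge2$).**

(i) Let $\phi=\cosh$. For $I=[0,s]$ and $J=[s,s+l]$, the quotient defining $M(\phi)$ tends to $e^l-1$ as $s\to\infty$. Hence $M(\phi)=\infty$. For the analytic, strongly convex kernel $\sum_i\cosh x_i$, every $\theta\in(0,1)$ is therefore admissible for (P), and none is admissible for (H).

(ii) Let $\kappa\ge1$, and let $\phi'(t)=t$ for $t\le0$ and $\phi'(t)=\kappa t$ for $t\ge0$. The intervals $[-\sqrt\kappa,0]$ and $[0,1]$ give $M(\phi)\ge(\kappa+1)/(2\sqrt\kappa)$. On the other hand, (2.1) and the standard bounds

$$\|\nabla f(y)-\nabla f(x)\|_2^2\le2\kappa D(y,x),\qquad\|z-y\|_2^2\le2D(z,y)$$

give $K(f)\le1+\sqrt\kappa$. Hence

$$\frac1{1+\sqrt\kappa}\le\theta^*(f)\le\frac{2\sqrt\kappa}{(1+\sqrt\kappa)^2}.$$

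(iii) The entropy $\phi(t)=t\log t$, used in the experiments of [10], is not a kernel in our sense. However, $\phi'$ is an increasing homeomorphism of $(0,\infty)$ onto $\mathbb R$, and the hyperplanes in (3.10) meet the open orthant. So the construction for $\theta<1/2$ in Theorem 3.12 applies with $0<r<s<t$. For $s=1$ and $r\to0$, the quotient defining $M(\phi)$ tends to $t-1$, so $M(\phi)=\infty$. Thus (H) with the Kullback–Leibler distance has a two-cycle for a constant operator for every $\theta\in(0,1/2)$.

## 6. Conclusion

For the inertial Bregman–Popov recursion (3.1), replacing the second projection by a half-space changes the admissible inertia. Under our standing assumptions, and in dimension at least two, the range $[0,1)$ shrinks to a set whose supremum is $1/2$ for quadratic kernels, smaller for every other kernel, and zero for some analytic kernels. Reducing the step parameters does not help. Computing the predictor and the half-space from the averaged point restores the full range (Remark 3.8).

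Three questions remain open here: whether the endpoint $\theta=1/2$ is admissible for quadratic kernels, what the exact value of $\theta^*(f)$ is for a general kernel, and whether the thresholds change when only feasible starting points are allowed.
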